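\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathcal T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{argmin}

\title{Robust Linear Regression at the Minimax Rate\\ from Two Moments and Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

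\begin{document}
\maketitle

\begin{abstract}
We study the linear model $Y=\ip{X}{w^*}+\epsilon$, with noise of variance at most $\sigma^2$ independent of $X\in\R^d$, when an adversary replaces an $\eta$ fraction of the samples. For covariates with $q$ moments, the best known efficient estimators have error of order $\sigma\eta^{1-1/q}$, and they need either knowledge of the covariance or a sum-of-squares certificate for the moments. We show that entropy can replace all of these requirements. Suppose that $X$ has finite covariance and that every $r$-dimensional projection of the whitened covariates carries $\Omega(r)$ nats through a Gaussian channel. For every condition number, our estimator:
\begin{enumerate}
\item attains the minimax error $O(\sigma\eta)$, with no logarithmic loss, in time
$d^{O(\log(1/\eta)/\log\log(1/\eta))}\poly(1/\eta)$, and
\item attains error $O(\sigma\eta^{1-1/k})$ in time $d^{O(k)}\poly(1/\eta)$ for every fixed $k$.
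\end{enumerate}
A statistical query lower bound matches both exponents up to constant factors. The entropy condition holds for every distribution with finite covariance after a small Gaussian perturbation. To our knowledge, the first guarantee is new even for Gaussian covariates. The proof shows that the condition is equivalent to the existence of a Gaussian instrumental variable, computes a substitute for that variable by convex programming, and tests the residuals against nearly bounded polynomials of the substitute.
\end{abstract}

\section{Introduction}

A few corrupted samples can move the least-squares estimator arbitrarily far. Robust regression asks how much accuracy must be lost when an $\eta$ fraction of the data is adversarial, and how much more is lost if the estimator must be efficient. We consider the model $Y=\ip X{w^*}+\epsilon$ with independent noise, and we measure error in the prediction norm $\norm{w}_\Sigma=\norm{\Sigma^{1/2}w}$, where $\Sigma$ is the covariance of $X$.

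Cherapanamjeri, Aras, Tripuraneni, Jordan, Flammarion and Bartlett \cite{CAT} gave a nearly linear time estimator for L4--L2 hypercontractive covariates. Its error is $O(\kappa\sigma\sqrt\eta)$ when $\eta\lesssim\kappa^{-2}$, where $\kappa$ is the condition number. Sum-of-squares estimators remove $\kappa$ and reach error $\sigma\eta^{1-1/q}$, provided that $q\ge4$ moments of $X$ are \emph{certifiably} bounded \cite{KKM,BP}. These results suggest that the tails of $X$ determine the rate, and that an ill-conditioned design requires a certificate for its tails.

Our starting point is the lower bound of \cite{CAT}. It proves that $\sigma\sqrt\eta$ is optimal by taking $X\equiv1$, a covariate that carries no information. We ask what is possible when the covariates are informative in every subspace. In that case a finite covariance is enough for an efficient estimator to reach $O(\sigma\eta)$, the best error that any estimator can guarantee for Gaussian data. We need no higher moment, no certificate and no bound on $\kappa$.

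The reason is that the usual normal equations use $X$ twice, once as the regressor and once as the vector against which residuals are tested. Heavy tails do their damage in the second role, and independence of the noise lets us give that role to another vector, an \emph{instrument}. The proof has three steps.
\begin{enumerate}
\item A transport argument couples $X$ with a standard Gaussian vector that is correlated with $X$ in every direction. This vector is never observed.
\item Instruments with certifiably small moments form a convex set, so we can search for one. If the corrupted data admit none, the dual solution locates outliers.
\item Even a Gaussian instrument lets outliers cause a bias of order $\sigma\eta\sqrt{\log(1/\eta)}$. We therefore test the residuals against all low-degree polynomials of the instrument that are nearly bounded on the sample. These include approximations to the sine of every linear form of moderate norm.
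\end{enumerate}
The adversary sees the noise and can influence the instrument that we compute. We handle this by showing that the optimality conditions confine the instrument to a function class whose complexity does not grow with the sample size.

\subsection{Related work}

For Gaussian data the minimax error is $\Theta(\sigma\eta)$. It is attained by regression depth, for which no efficient algorithm is known \cite{Gao}. Efficient estimators reach $O(\sigma\eta\log(1/\eta))$ \cite{DKS19,CAT,BP}, and Bakshi and Prasad \cite{BP} ask whether the logarithm can be removed. This was done for identity covariance in the weaker Huber model, where outliers can only be added \cite{DKPP}. For Gaussian \emph{mean} estimation, \cite{DKS17} obtains error $O(\eta)$ by matching many moments. Our polynomial tests are in the same spirit, and our lower bound uses the framework of \cite{DKS17,DKS19}.

For heavy-tailed covariates, Pensia, Jog and Loh \cite{PJL} filter the covariates and then use a bounded loss derivative, an order of operations that we follow. They obtain $\sigma\eta^{1-1/q}$ from $q$ moments and known covariance. The guarantee of \cite{CAT} was improved to $\sigma\sqrt{\kappa\eta}$ for $\eta\lesssim1/\kappa$ in \cite{JLST}. Location estimation without moments, for symmetric product and elliptical distributions, is treated in \cite{NST}.

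Instruments built from the regressors go back to Wald \cite{Wald}, and they underlie bounded-influence regression \cite{KW}. Our filter is of the kind introduced in \cite{DKKLMS}, and its duality argument resembles Lewis' lemma \cite{Lewis}. Our coupling uses the triangular map from Talagrand's proof of the Gaussian transport inequality \cite{Tal}.

\paragraph{Recent Work:} Moment certificates are now known for all sub-Gaussian \cite{DHPT} and all log-concave \cite{Sto} distributions. For general hypercontractive distributions, the certificates of Hopkins and Tiegel \cite{HT} lose a factor $d^{1/4-1/(2q)}$. None of these results applies when fourth moments are infinite. Adil, B{\l}asiok, Chen and Sridharan \cite{ABCS} give evidence that a dependence on $\kappa$ is unavoidable with subquadratically many samples.

\subsection{Notation}

For $f\in\R^n$ we write $\E_n[f_i]=n^{-1}\sum_{i=1}^nf_i$ and $\norm f_p=(\E_n|f_i|^p)^{1/p}$. Without a subscript, $\norm\cdot$ is the Euclidean norm on $\R^d$ or the spectral norm; $\norm\cdot_{\tr}$ is the trace norm. A matrix $Z\in\R^{n\times d}$ has rows $Z_i$, so $Zv=(\ip{Z_i}v)_i$. We write $\one_S$ for the indicator of $i\in S$, and $\clip_R(t)=\max\{-R,\min\{t,R\}\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Differential entropy $h$ and mutual information $I(\cdot\,;\cdot)$ are in nats. The letters $c$ and $C$ denote positive absolute constants.

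\section{Main Results}

We use the corruption model of \cite{CAT}.

\begin{definition}
A set of $n$ samples from $\mathcal D$ is \emph{$\eta$-corrupted} if it is obtained by drawing $n$ independent samples from $\mathcal D$, showing them to an adversary, and letting the adversary replace at most $\eta n$ of them.
\end{definition}

\begin{assumption}\label{as:main}
The clean model $Y=\ip X{w^*}+\epsilon$ satisfies:
\begin{enumerate}
\item $X$ has a finite, positive definite covariance $\Sigma$. Put $\xi=\Sigma^{-1/2}(X-\E X)$.
\item $X$ is \emph{$\gamma$-informative}: for an independent $g\sim\mathcal N(0,I)$ and every orthogonal projection $P$,
\[
I\big(P\xi\,;\,P(\xi+g)\big)\ \ge\ \gamma\cdot\operatorname{rank}P .
\]
\item $\epsilon$ is independent of $X$ and has variance at most $\sigma^2$, where $\sigma>0$.
\end{enumerate}
\end{assumption}

Condition 2 is invariant under invertible affine maps, and Gaussians attain the largest value $\gamma=\frac12\log2$. For rank one it is a small-ball condition, and a bound on the covariance alone does not make $w^*$ identifiable \cite{BP}. The following examples are proved in Appendix~\ref{ap:ex}.

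\begin{proposition}\label{prop:ex}
$X$ is $\gamma$-informative in each of the following cases.
\begin{enumerate}
\item $X=X_0+\lambda\Sigma_0^{1/2}G$, where $X_0$ is \emph{any} random vector with covariance $\Sigma_0\succ0$, $G$ is an independent standard Gaussian and $0<\lambda\le1$. Here $\gamma=\lambda^2/8$.
\item In some orthonormal basis, the coordinates of $\xi$ are martingale differences with $\E|\xi_j|\ge a$. Here $\gamma=a^2/(2\pi)$. This covers independent coordinates, sign-symmetric coordinates and elliptical distributions.
\item Every $r$-dimensional projection of $\xi$ has a density bounded by $K^r$. Here $\gamma=\frac12\log(1+1/(2\pi eK^2))$. By \cite{KL}, this covers all log-concave distributions with an absolute constant $K$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\mathcal D$ satisfy Assumption~\ref{as:main}, let $0<\eta\le c\gamma^8$, and let $k\ge2$ be an integer. There is an algorithm that, given $\eta,\gamma,\sigma,k$ and $n\ge(kd)^{Ck}/\eta^2$ $\eta$-corrupted samples from $\mathcal D$, runs in time $n^{O(1)}$ and with probability at least $0.9$ returns $\hat w$ with
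\[
\norm{\hat w-w^*}_\Sigma\ \le\ C\gamma^{-7}\,\sigma\,\max\Big\{\eta,\ \frac{\eta^{1-1/k}}{k}\Big\}.
\]
\end{theorem}

As is customary for sum-of-squares estimators, we use real arithmetic and treat convex programs of polynomial size as solved exactly. We have not optimized the powers of $\gamma$.

\begin{corollary}\label{cor:opt}
In the same setting, error $C\gamma^{-7}\sigma\eta$ is achievable with
$d^{O(\log(1/\eta)/\log\log(1/\eta))}\poly(1/\eta)$ samples and time.
\end{corollary}

No estimator has error $o(\sigma\eta)$, even for Gaussian data (Appendix~\ref{ap:lb}). Our second theorem concerns the exponents. A statistical query (SQ) algorithm may ask for the expectation of any function with values in $[-1,1]$, and it receives an answer within a tolerance $\tau$. Such a query corresponds to about $\tau^{-2}$ samples.

\begin{theorem}\label{thm:sq}
Let $m\ge2$ be an integer, let $\eta\le m^{-16m}$, and let $d$ be large enough in terms of $m$ and $\eta$. Consider models satisfying Assumption~\ref{as:main} with $\Sigma=I$, $\gamma=1/4$ and $\epsilon\sim\mathcal N(0,1)$. Suppose that an SQ algorithm achieves error less than $\eta^{1-1/(4m)}/(10m^4)$ on every distribution within total variation $\eta/2$ of such a model. Then it makes $2^{d^{\Omega(1)}}$ queries or uses tolerance at most $d^{-m/8}$.
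\end{theorem}

Taking $m=\lfloor k/5\rfloor$ and $\eta$ small shows that the rate $\eta^{1-1/k}$ costs $d^{\Omega(k)}$ in this model. Taking $m=\lfloor\log(1/\eta)/(20\log\log(1/\eta))\rfloor$ matches the exponent in Corollary~\ref{cor:opt}.

\paragraph{Remark:} The noise may have any mean, so the model includes an intercept. Theorem~\ref{thm:main} estimates the slopes, while the lower bound $\sigma\sqrt\eta$ of \cite{CAT} still applies to the intercept. Assumption~\ref{as:main} neither implies nor follows from L4--L2 hypercontractivity; for example, it fails for distributions with only $\poly(d)$ atoms. We do not settle what polynomial time can achieve on every hypercontractive design.

\section{Algorithm}

We first replace each consecutive pair of samples by their difference divided by $\sqrt2$. This preserves $w^*$, $\Sigma$ and the independence of the noise. From now on, $n$ is the number of pairs, the data are $2\eta$-corrupted, $\E X=0$, and $\epsilon$ is symmetric with $\E\epsilon^2\le\sigma^2$. We set
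\[
B=\frac{36}\gamma,\qquad T=3B^2\max\Big\{1,\frac{\eta^{-1/(2k)}}{\sqrt k}\Big\},\qquad D=40B^2\sigma,\qquad R=32\,TD .
\]
Since $T^2\eta\le9B^4\sqrt\eta$, the hypothesis $\eta\le c\gamma^8$ ensures that
\begin{equation}\label{eq:small}
\eta^{1/4}\le\gamma/100\qquad\text{and}\qquad T^2\eta\le1/14000 .
\end{equation}

For even $q$, let $\mathcal P_q$ be the set of degree-$q$ pseudo-expectations on the sphere. These are the linear functionals $\pE$ on homogeneous polynomials of degree $q$ in $v\in\R^d$ such that $\pE\norm v^q=1$ and $\pE[p^2]\ge0$ for every homogeneous $p$ of degree $q/2$. For $Z\in\R^{n\times d}$ define
\[
N_q(Z)=\max_{\pE\in\mathcal P_q}\big(\E_n\,\pE\ip{Z_i}v^q\big)^{1/q},\qquad
N(Z)=\Big(\frac{\E_n\norm{Z_i}^2}d\Big)^{1/2}+N_4(Z)+\frac{N_{2k}(Z)}{\sqrt k}.
\]
Evaluation at a unit vector belongs to $\mathcal P_q$, so for every unit $v$,
\begin{equation}\label{eq:mom}
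\norm{Zv}_4\le N(Z)\qquad\text{and}\qquad\norm{Zv}_{2k}\le\sqrt k\,N(Z).
\end{equation}
Given whitened covariates $U$, meaning that $\E_n[U_iU_i^\top]=I$, we search for an instrument with the following program and its dual:
\begin{align}
&\min_Z\ N(Z)&&\text{subject to }\ \E_n[Z_iU_i^\top]=I, \label{eq:IV}\tag{IV}\\
&\max_{M\succeq0}\ \tr M&&\text{subject to }\ \E_n\ip{Z'_i}{MU_i}\le N(Z')\ \text{ for all }Z'. \label{eq:IVD}\tag{IV$^*$}
\end{align}
The next lemma is proved in Appendix~\ref{ap:cvx}.

\begin{lemma}\label{lem:cvx}
\begin{enumerate}
\item $N$ is a norm. It is unchanged when one orthogonal matrix is applied to all rows, and it does not increase when some rows are set to zero.
\item Programs \eqref{eq:IV} and \eqref{eq:IVD} have the same value and can be solved in time $\poly(n,d^k)$.
\item If $Z$ and $M$ are optimal, there is a strongly convex polynomial $\Psi$ on $\R^d$ of degree at most $2k$ such that $\nabla\Psi(Z_i)=MU_i$ for all $i$.
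\end{enumerate}
\end{lemma}

\subsection{Algorithm for Finding an Instrument}

Algorithm~\ref{alg:filter} deletes samples until the remaining ones admit an instrument. It does not look at the responses.

\begin{algorithm}[H]
\caption{Instrument Search}\label{alg:filter}
\begin{algorithmic}[1]
\State $\mathcal A\gets[n]$
\Loop
\State $\hat\Sigma\gets\E_n[\one_{\mathcal A}X_iX_i^\top]$; \textbf{abort} if $\hat\Sigma$ is singular or $|\mathcal A|<(1-12\eta)n$
\State $U_i\gets\hat\Sigma^{-1/2}X_i$ for $i\in\mathcal A$, and $U_i\gets0$ otherwise
\State $Z,M\gets$ optimal solutions of \eqref{eq:IV} and \eqref{eq:IVD}
\State \textbf{if} $N(Z)\le B$ \textbf{then return} $(\hat\Sigma,U,Z)$
\State Delete one index from $\mathcal A$, choosing $i$ with probability proportional to $U_i^\top MU_i$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for Regression}

Our tests are the polynomials of the instrument that are nearly bounded on the sample:
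\[
\mathcal T=\Big\{f\in\R^n:\ f_i=p(Z_i)\text{ for a polynomial $p$ of degree at most $k$},\ \ \norm{(|f|-1)_+}_2\le\sqrt\eta\Big\}.
\]
This set is compact, convex and symmetric, so $\tn r=\max_{f\in\mathcal T}\E_n[f_ir_i]$ is a seminorm. Algorithm~\ref{alg:reg} starts from least absolute deviations and repeatedly fits the clipped residuals in this seminorm.

\begin{algorithm}[H]
\caption{Robust Regression}\label{alg:reg}
\begin{algorithmic}[1]
\State $(\hat\Sigma,U,Z)\gets$ Instrument Search
\State $\theta\gets\argmin_{\theta'}\norm{Y-U\theta'}_1$
\For{$t=1,\dots,\lceil\log_2(1/\eta)\rceil$}
\State $\rho\gets\clip_R(Y-U\theta)$, applied entrywise
\State $\theta\gets\theta+\argmin_a\tn{\rho-Ua}$
\EndFor
\State \textbf{return} $\hat w=\hat\Sigma^{-1/2}\theta$
\end{algorithmic}
\end{algorithm}

\section{Analysis under Deterministic Assumptions}\label{sec:det}

Let $\mathcal F$ be the class of functions
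\[
\phi(x)=p\big((\nabla\Psi)^{-1}(Ax)\big),
\]
where $A\in\R^{d\times d}$, $p$ is a polynomial of degree at most $k$, and $\Psi$ is a strongly convex polynomial of degree at most $2k$. This class does not depend on the data. By Lemma~\ref{lem:cvx}, every $f\in\mathcal T$ satisfies $f_i=\phi(X_i)$ on $\mathcal A$ for some $\phi\in\mathcal F$.

Throughout this section we assume the following condition, which is established in Section~\ref{sec:conc}. For an uncorrupted sample we write $\xi_i=\Sigma^{-1/2}X_i$.

\begin{assumption}\label{as:det}
There are a set $S_0$ of at least $(1-4\eta)n$ uncorrupted indices and a matrix $G\in\R^{n\times d}$ such that:
\begin{enumerate}
\item $\E_n[\one_{S_0}\xi_i\xi_i^\top]\preceq2I$ and $\E_n[\one_{S_0}\epsilon_i^2]\le100\sigma^2$.
\item $N(G)\le6$, and $\E_n[\one_{S_0}\ip{G_i}v\ip{\xi_i}v]\ge3\gamma/4$ for every unit $v$.
\item $\big|\E_n[\one_{S_0}\clip_2(\phi(X_i))\clip_R(\epsilon_i)]\big|\le9R\eta$ for every $\phi\in\mathcal F$.
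\end{enumerate}
\end{assumption}

We write $S=S_0\cap\mathcal A$. As long as $|\mathcal A|\ge(1-12\eta)n$, we have $|S^c|\le16\eta n$.

\subsection{Analysis of the Instrument Search}

\begin{lemma}\label{lem:filter}
With probability at least $1-e^{-2\eta n/3}$, Algorithm~\ref{alg:filter} does not abort. Its output satisfies $\hat\Sigma\succeq(\gamma/12)^2\Sigma$.
\end{lemma}

\begin{proof}
Consider an iteration with $|\mathcal A|\ge(1-12\eta)n$. Let $J=\E_n[\one_SG_i\xi_i^\top]$ and $\Xi=\E_n[\one_S\xi_i\xi_i^\top]\preceq2I$. Apply H\"older's inequality with exponents $(4,4,2)$ to the deleted part of $S_0$. By \eqref{eq:mom} and \eqref{eq:small}, every unit $v$ satisfies
\[
v^\top Jv\ \ge\ \frac{3\gamma}4-(12\eta)^{1/4}\cdot6\cdot\sqrt2\ \ge\ \frac\gamma2 .
\]
Hence $\norm{J^{-1}}\le2/\gamma$. Also $v^\top Jv\le6(v^\top\Xi v)^{1/2}$ by Cauchy--Schwarz, so
\[
\hat\Sigma\succeq\Sigma^{1/2}\,\Xi\,\Sigma^{1/2}\succeq(\gamma/12)^2\,\Sigma .
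\]

We next bound the score of the good points. Put $H=\hat\Sigma^{-1/2}\Sigma^{1/2}$, so that $U_i=H\xi_i$ on $S$ and $H\Xi H^\top\preceq I$. For an orthogonal matrix $O$, use $Z'_i=\one_SOG_i$ in the constraint of \eqref{eq:IVD}. By Lemma~\ref{lem:cvx},
\[
\tr(O^\top MHJ^\top)=\E_n\ip{Z'_i}{MU_i}\le N(G)\le6 .
\]
Maximizing over $O$ gives $\norm{MHJ^\top}_{\tr}\le6$, and thus $\norm{MH}_{\tr}\le12/\gamma$. Therefore
\[
\E_n[\one_SU_i^\top MU_i]=\tr(MH\Xi H^\top)\le\norm{MH}_{\tr}\,\norm{\Xi^{1/2}}\,\norm{\Xi^{1/2}H^\top}\le\frac{12\sqrt2}\gamma\le\frac B2 .
\]
If the algorithm does not return, the total score is $\E_n[U_i^\top MU_i]=\tr M=N(Z)>B$. So, conditionally on the past, each deleted index lies outside $S_0$ with probability at least $1/2$. An abort requires more than $12\eta n$ deletions, of which at most $4\eta n$ lie outside $S_0$. Comparison with a binomial variable and Hoeffding's inequality bound its probability by $e^{-2\eta n/3}$.
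\end{proof}

\subsection{Analysis of the Regression}

Fix an output of Algorithm~\ref{alg:filter} and put $\theta^*=\hat\Sigma^{1/2}w^*$. Then $Y_i=\ip{U_i}{\theta^*}+\epsilon_i$ on $S$, and every unit $v$ satisfies
\begin{equation}\label{eq:inst}
\norm{Uv}_2=1,\qquad\E_n[(Zv)_i(Uv)_i]=1,\qquad\norm{Zv}_4\le B,\qquad\norm{Zv}_{2k}\le\sqrt k\,B .
\end{equation}

\subsubsection{The initial estimate}

\begin{lemma}\label{lem:lad}
Every minimizer $\theta$ of $\norm{Y-U\theta}_1$ satisfies $\norm{\theta-\theta^*}\le D$.
\end{lemma}

\begin{proof}
Let $u=U(\theta^*-\theta)$ and $\Delta=\norm u_2=\norm{\theta^*-\theta}$. Moving from $\theta^*$ to $\theta$ increases the $i$th absolute residual by at least $|u_i|-2|\epsilon_i|$ on $S$, and by at least $-|u_i|$ elsewhere. Optimality gives
\[
\norm u_1\le2\norm{\one_{S^c}u}_1+2\norm{\one_S\epsilon}_1\le8\sqrt\eta\,\Delta+20\sigma .
\]
On the other hand, \eqref{eq:inst} and H\"older's inequality give $\Delta\le B\norm u_{4/3}\le B\norm u_1^{1/2}\Delta^{1/2}$, that is, $\Delta\le B^2\norm u_1$. Since $8B^2\sqrt\eta\le1/2$ by \eqref{eq:small}, we obtain $\Delta\le40B^2\sigma$.
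\end{proof}

\subsubsection{The tests}

The tests are insensitive to sparse errors, they detect every linear function, and they do not fit the noise.

\begin{lemma}\label{lem:tests}
Let $\zeta_i=\one_S\clip_R(\epsilon_i)$. For all $r\in\R^n$ and $a\in\R^d$,
\[
\tn r\le\norm r_1+\sqrt\eta\,\norm r_2,\qquad\tn{Ua}\ge\frac{\norm a}{2T},\qquad\tn\zeta\le34R\eta .
\]
\end{lemma}

\begin{proof}
Each $f\in\mathcal T$ is the sum of $\clip_1(f)$ and a vector with $\norm\cdot_2\le\sqrt\eta$. This gives the first bound.

For the second, let $v$ be a unit vector and $t=Zv/T$. Let $p$ be the Taylor polynomial of $\sin$ at $0$ of order $k-1$, and put $f_i=p(t_i)$. By \eqref{eq:inst}, the bound $k!\ge(k/e)^k$ and the choice of $T$,
\[
\norm{f-\sin t}_2\le\frac{\norm t_{2k}^k}{k!}\le\Big(\frac{eB}{\sqrt k\,T}\Big)^k\le\sqrt\eta .
\]
Hence $f\in\mathcal T$. Since $|\sin x-x|\le x^2/2$, we also have $\norm{\sin t-t}_2\le B^2/(2T^2)\le1/(6T)$. Therefore
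\[
\E_n[f_i(Uv)_i]\ \ge\ \frac1T-\frac1{6T}-\sqrt\eta\ \ge\ \frac1{2T}.
\]

For the third, let $f\in\mathcal T$ and choose $\phi\in\mathcal F$ with $f_i=\phi(X_i)$ on $S$. Assumption~\ref{as:det} and $|S_0\setminus S|\le12\eta n$ give
\[
\big|\E_n[\clip_2(f_i)\zeta_i]\big|\le9R\eta+2R\cdot12\eta .
\]
Finally $|f_i-\clip_2(f_i)|=(|f_i|-2)_+\le(|f_i|-1)_+^2$, so the rest of $f$ contributes at most $R\eta$.
\end{proof}

\subsubsection{The correction step}

\begin{lemma}\label{lem:step}
If $\norm{\theta-\theta^*}\le D$, one iteration of Algorithm~\ref{alg:reg} produces $\theta'$ with
\[
\norm{\theta'-\theta^*}\le\tfrac12\norm{\theta-\theta^*}+7000\,T^2\eta D\le D .
\]
\end{lemma}

\begin{proof}
Let $u=U(\theta^*-\theta)$, $\Delta=\norm u_2$ and $r=\rho-u-\zeta$. Outside $S$ we have $|r_i|\le R+|u_i|$. On $S$,
\[
r_i=\clip_R(\epsilon_i+u_i)-\clip_R(\epsilon_i)-u_i .
\]
This is at most $|u_i|$ in absolute value, because $\clip_R$ is nondecreasing and $1$-Lipschitz. It vanishes when $|\epsilon_i|+|u_i|\le R$. Hence also $|r_i|\le|u_i|(|\epsilon_i|+|u_i|)/R$ on $S$. By Cauchy--Schwarz,
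\[
\norm r_1\le16\eta R+4\sqrt\eta\,\Delta+\frac{\Delta(10\sigma+\Delta)}R,\qquad\norm r_2\le4\sqrt\eta\,R+\Delta .
\]
Using $10\sigma+\Delta\le2D$ and Lemma~\ref{lem:tests}, we get
\[
\tn{\rho-u}\le\tn\zeta+\tn r\le54R\eta+\Big(5\sqrt\eta+\frac{2D}R\Big)\Delta .
\]
The correction $a$ satisfies $\tn{\rho-Ua}\le\tn{\rho-u}$. The second bound of Lemma~\ref{lem:tests} now gives
\[
\norm{\theta'-\theta^*}\le2T\tn{Ua-u}\le4T\tn{\rho-u}\le216\,TR\eta+\Big(20T\sqrt\eta+\frac14\Big)\Delta .
\]
Both claims follow from $R=32TD$ and \eqref{eq:small}.
\end{proof}

\section{Coupling and Concentration}\label{sec:conc}

We now construct the matrix $G$ of Assumption~\ref{as:det}. The first lemma shows that being informative is equivalent to having a Gaussian instrument.

\begin{lemma}\label{lem:couple}
Let $\xi$ have mean zero and covariance $I$.
\begin{enumerate}
\item If $\xi$ is $\gamma$-informative, it can be coupled with $G\sim\mathcal N(0,I)$ so that $\E[\ip Gv\ip\xi v]\ge0.9\gamma$ for every unit $v$.
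\item If some such coupling has $\E[\ip Gv\ip\xi v]\ge\lambda>0$ for every unit $v$, then $\xi$ is $(\lambda^2/4)$-informative.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Let $\mathcal C$ be the closure of the set of matrices $\frac12\E[G\xi^\top+\xi G^\top]$ over all couplings. It is compact, and it is convex because couplings can be mixed. It suffices to show that $\mathcal C$ contains a matrix $\succeq\gamma I$. If it does not, separation gives $Q\succeq0$ such that
\begin{equation}\label{eq:sep}
\E\ip G{Q\xi}<\gamma\tr Q\qquad\text{for every coupling.}
\end{equation}
Work in an eigenbasis of $Q$, with eigenvalues $q_1\ge\dots\ge q_d\ge q_{d+1}:=0$.

Let $V=\xi+g$, where $g$ is an independent standard Gaussian. Each $V_{\le j}$ has a smooth, positive, bounded density and finite covariance, so its log-density is integrable. Let $p_j$ and $F_j$ be the conditional density and distribution function of $V_j$ given $V_{<j}$, and put $G_j=\Phi^{-1}(F_j(V_j))$. Then $G_j$ is standard normal and independent of $V_{<j}$, so $G\sim\mathcal N(0,I)$.

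Given $V_{<j}$, we have $V_j=\psi_j(G_j)$ for a smooth increasing function $\psi_j$ with $p_j(V_j)\psi_j'(G_j)=\varphi(G_j)$. Gaussian integration by parts and $x\ge1+\log x$ give
\[
\E[G_jV_j]=\E\,\psi_j'(G_j)\ge1+\E\log\psi_j'(G_j)=1+h(V_j\mid V_{<j})-h(g_j).
\]
Subtract $\E[G_jg_j]\le1$ and sum over $j\le r$. By the chain rule,
\[
\sum_{j\le r}\E[G_j\xi_j]\ \ge\ h(V_{\le r})-h(g_{\le r})=I(\xi_{\le r};V_{\le r})\ \ge\ \gamma r .
\]
Multiplying by $q_r-q_{r+1}\ge0$ and summing over $r$ yields $\E\ip G{Q\xi}\ge\gamma\tr Q$. This contradicts \eqref{eq:sep}.

\emph{Part 2.} Take $g$ independent of $(\xi,G)$, put $V=\xi+g$, and let $P$ have rank $r$. Then $\E\norm{P(G-\frac\lambda2V)}^2\le r(1-\lambda^2/2)$. Data processing and the maximum entropy property of the Gaussian give
\[
I(P\xi;PV)\ge I(PG;PV)\ge h(PG)-h\big(P(G-\tfrac\lambda2V)\big)\ge-\frac r2\log\Big(1-\frac{\lambda^2}2\Big)\ge\frac{\lambda^2r}4 .\qedhere
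\]
\end{proof}

The next lemma limits what the adversary can gain by steering the instrument.

\begin{lemma}\label{lem:vc}
The subgraphs of the functions in $\mathcal F$ have VC dimension $(kd)^{O(k)}$.
\end{lemma}

\begin{proof}
A function in $\mathcal F$ is described by $\ell\le d^2+2(d+1)^{2k}$ real parameters, namely the coefficients of $A$, $p$ and $\Psi$. The statement $\phi(x)>t$ reads
\[
\exists z\in\R^d:\quad\nabla\Psi(z)=Ax\ \text{ and }\ p(z)>t .
\]
It has $d$ quantified variables, $O(\ell)$ free variables and $d+1$ polynomials of degree at most $2k$. Quantifier elimination \cite[Theorem 14.16]{BPR} turns it into a Boolean combination of sign conditions on $s=(kd)^{O(d\ell)}$ polynomials of degree $b=k^{O(d)}$. A class with $\ell$ parameters that is defined by such a formula has VC dimension $O(\ell\log(sb))$ \cite[Theorem 2.2]{GJ}. This is $O(\ell^2d\log(kd))$.
\end{proof}

\begin{lemma}\label{lem:conc}
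In the setting of Theorem~\ref{thm:main}, Assumption~\ref{as:det} holds with probability at least $0.94$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:couple} independently to each original clean sample, and take the same normalized differences of the Gaussian vectors as of the data. This preserves $\E[G\xi^\top]$. We obtain independent pairs $(\xi_i,G_i)$ with $G_i\sim\mathcal N(0,I)$ and $\E[\ip{G_i}v\ip{\xi_i}v]\ge0.9\gamma$ for every unit $v$. In this proof, $X_i$, $\xi_i$ and $\epsilon_i$ denote the values before corruption.

Let $W=\{i:\norm{\xi_i}^2\le d/\eta\}$, and let $S_0$ be the uncorrupted part of $W$. We use six events, each of probability at least $0.99$ by the choice of $n$.

\emph{Truncation and noise.} Each index lies outside $W$ with probability at most $\eta$. A Chernoff bound gives $|W^c|\le2\eta n$, and hence $|S_0|\ge(1-4\eta)n$. Markov's inequality gives $\E_n[\epsilon_i^2]\le100\sigma^2$.

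\emph{The norm of $G$.} Let $q\in\{4,2k\}$. As polynomials in $v$, $\E\ip{G_i}v^q=(q-1)!!\,\norm v^q$. Every $\pE\in\mathcal P_q$ has absolute value at most $1$ on monomials (Appendix~\ref{ap:cvx}). Hence $N_q(G)^q$ exceeds $(q-1)!!$ by at most the sum of the absolute entries of the tensor $\E_n[G_i^{\otimes q}]-\E[G_1^{\otimes q}]$. This sum has expectation at most $d^q\sqrt{(2q-1)!!/n}$, so by Markov's inequality it is at most $1$ for both values of $q$. Then $N_q(G)\le\sqrt q$. The first term of $N(G)$ is at most $\max_{\norm v=1}\norm{Gv}_2\le N_4(G)$. Thus $N(G)\le4+\sqrt2\le6$.

\emph{Second moments.} Each of $\E_n[\one_W\xi_i\xi_i^\top]$ and $\E_n[\one_WG_i\xi_i^\top]$ has expected squared Frobenius distance at most $d^2/(\eta n)$ from its mean. By Chebyshev's inequality, each distance is at most $10d/\sqrt{\eta n}\le\gamma/20$. The first matrix is therefore $\preceq2I$, which completes item 1. For the second, we apply H\"older's inequality to the truncation and to the at most $2\eta n$ corrupted indices. For every unit $v$,
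\[
\E_n[\one_{S_0}\ip{G_i}v\ip{\xi_i}v]\ \ge\ 0.9\gamma-(3\eta)^{1/4}-\frac\gamma{20}-(2\eta)^{1/4}\cdot2\sqrt2\ \ge\ \frac{3\gamma}4,
\]
by \eqref{eq:small}. This completes item 2.

\emph{Noise correlations.} Given all $X_i$ and $|\epsilon_i|$, the signs of the $\epsilon_i$ are independent and uniform. Composing with the monotone function $\clip_2$ does not increase the VC dimension $\mathsf v$ in Lemma~\ref{lem:vc}. The contraction principle and the entropy integral bound for VC-subgraph classes \cite[Corollary 2.2.8 and Theorem 2.6.7]{vdVW} give
\[
\E\sup_{\phi\in\mathcal F}\big|\E_n[\clip_2(\phi(X_i))\clip_R(\epsilon_i)]\big|\le CR\sqrt{\mathsf v/n}\le R\eta/100 .
\]
By Markov's inequality the supremum is at most $R\eta$. Restricting the average to $S_0$ changes it by at most $2R\cdot4\eta$, which proves item 3.
\end{proof}

\paragraph{Remark:} The sub-Gaussian setting of \cite{CAT} can be handled without the entropy condition. If $\xi$ is $\psi$-sub-Gaussian, then $(C\psi\sqrt q)^q\norm v^q-\E\ip\xi v^q$ is a sum of squares for every even $q$ \cite[Theorem 1.6]{DHPT}. The proof above then applies with $G=\xi/(C'\psi)$, for a large absolute constant $C'$. So Theorem~\ref{thm:main} and Corollary~\ref{cor:opt} also hold for these covariates, with $\gamma=1/(C'\psi)$.

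\appendix

\section{Proof of the Main Theorem}

By Lemmas~\ref{lem:conc} and~\ref{lem:filter}, with probability at least $0.9$, Assumption~\ref{as:det} holds and Algorithm~\ref{alg:filter} does not abort. Lemma~\ref{lem:lad} bounds the initial error by $D$, and Lemma~\ref{lem:step} then applies in every iteration. After $\lceil\log_2(1/\eta)\rceil$ iterations,
\[
\norm{\theta-\theta^*}\le\eta D+14000\,T^2\eta D\le CB^6\sigma\max\{\eta,\ \eta^{1-1/k}/k\}.
\]
Lemma~\ref{lem:filter} gives $\norm{\hat w-w^*}_\Sigma\le(12/\gamma)\norm{\theta-\theta^*}$, which is the error bound of Theorem~\ref{thm:main}.

The algorithm solves \eqref{eq:IV} and \eqref{eq:IVD} at most $n$ times. It also solves one linear program and $O(\log(1/\eta))$ second-order cone programs, each of size $\poly(n,(d+1)^k)$. The running time is therefore $n^{O(1)}$.

For Corollary~\ref{cor:opt}, take $k=\lceil2\log(1/\eta)/\log\log(1/\eta)\rceil$. Then $\eta^{-1/k}\le\sqrt{\log(1/\eta)}\le k$ and $k^k=\poly(1/\eta)$. \qed

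\section{Examples of Informative Covariates}\label{ap:ex}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
In case 1, $\E[G\xi^\top]=\lambda(1+\lambda^2)^{-1/2}I\succeq(\lambda/\sqrt2)I$, and part 2 of Lemma~\ref{lem:couple} applies.

In case 2, draw $G\sim\mathcal N(0,I)$ and generate $\xi_j=\psi_j(G_j)$ successively. Here $\psi_j$ is the conditional quantile function of $\xi_j$ given $\xi_{<j}$, composed with $\Phi$. For $l<j$ we have $\E[G_j\xi_l]=0$ by independence, and $\E[G_l\xi_j]=0$ by the martingale property. The Gaussian $L_1$ Poincar\'e inequality \cite{Pis} states that $\E|\psi-\E\psi|\le\sqrt{\pi/2}\,\E|\psi'|$. For nondecreasing $\psi$ the right side equals $\sqrt{\pi/2}\,\E[G_j\psi(G_j)]$, and this form extends by approximation to every nondecreasing $\psi\in L_2$. Hence $\E[G_j\xi_j]\ge\sqrt{2/\pi}\,a$, and Lemma~\ref{lem:couple} applies again.

In case 3, $h(P\xi)\ge-r\log K$ when $P$ has rank $r$. The entropy power inequality gives $e^{2h(P(\xi+g))/r}\ge K^{-2}+2\pi e$. Subtracting $h(Pg)=\frac r2\log(2\pi e)$ from $h(P(\xi+g))$ proves the claim.
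\end{proof}

\section{Lower Bounds}\label{ap:lb}

The statistical lower bound is standard \cite{Gao}. For $X\sim\mathcal N(0,I)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$, the models with $w^*=0$ and $w^*=\sigma\eta e_1$ are within total variation $\eta\,\E|X_1|/\sqrt{2\pi}<\eta/2$. An adversary can therefore make them indistinguishable.

For Theorem~\ref{thm:sq} we use the following result of \cite{DKS17,DKS19}; see also \cite[Proposition 8.14]{DK}.

\begin{fact}\label{fact:ngca}
Fix densities $(a_y)_{y\in\R}$ on $\R$ that match the first $m$ moments of $\varphi$ and satisfy $\sup_y\chi^2(a_y,\varphi)<\infty$. For a unit vector $v$, let $\mathcal Q_v$ be the following law of $(X,Y)$: draw $Y\sim\mathcal N(0,1)$, draw $\ip Xv\sim a_Y$, and let the component of $X$ orthogonal to $v$ be an independent standard Gaussian. For large $d$, every SQ algorithm that distinguishes $\mathcal N(0,I_{d+1})$ from all $\mathcal Q_v$ makes $2^{d^{\Omega(1)}}$ queries or uses tolerance at most $d^{-m/8}$.
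\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Put $L=\eta^{-1/(4m)}\ge m^4\ge16$ and $\delta=\eta L/(5m^4)$. In this proof, $\norm\cdot_1$ refers to Lebesgue measure. The Legendre polynomials satisfy $|P_j|\le1$ and $|P_j'|\le j^2$ on $[-1,1]$, and $|P_j|\le(2L)^j$ on $[-L,L]$.

\emph{Cancelling the signal.} Let $s(t)=t\varphi(t)\one\{|t|\le L\}$. Let $u$ be its projection in $L_2[-L,L]$ onto the polynomials of degree at most $m$, extended by zero:
\[
u(t)=\sum_{j=0}^m\frac{2j+1}{2L}\Big(\int s(x)P_j(x/L)\,dx\Big)P_j(t/L),\qquad|t|\le L .
\]
The moments of $s-u$ of orders $0,\dots,m$ vanish. Since $\int s=0$ and $\int|xs(x)|\,dx\le1$, the $j$th integral has absolute value at most $j^2/L$. Hence $|u|\le2m^4/L^2$ and $\norm u_1\le4m^4/L$.

\emph{The covariates.} Let $b$ be the polynomial of degree at most $m$ on $[-1,1]$, extended by zero, whose moments of orders $0,\dots,m$ equal those of $\eta\one_{[-L,L]}$. Its Legendre expansion gives
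\[
|b|\le\tfrac12(m+1)^2\,\eta\,(2L)^{m+1}\le L^{-3}\le\varphi(1)/4 .
\]
Thus $a=\varphi+\eta\one_{[-L,L]}-b$ is a density that matches the first $m$ moments of $\varphi$, and $a\ge\frac34\varphi+\eta\one_{[-L,L]}$.

Let $\mathcal D_v$ be the model with $w^*=\delta v$ and $\epsilon\sim\mathcal N(0,1)$, in which $\ip Xv\sim a$ and the orthogonal component of $X$ is an independent standard Gaussian. Then $X$ has mean zero and covariance $I$, and its law contains $\mathcal N(0,I)$ as a mixture component of weight $3/4$. Mutual information is concave in the input law, and $\frac34\cdot\frac12\log2>\frac14$. So $X$ is $\frac14$-informative.

\emph{The corruption.} Put $\bar y=y\one\{|y|\le L\}$ and $a_y=a+\delta\bar y(s-u)$. We have $\delta L|s|\le\delta L^2\varphi\le\varphi/4$ and $\delta L|u|\le\eta$, so $a_y\ge0$. Each $a_y$ is a density that matches the first $m$ moments of $\varphi$. It differs from $\varphi$ by a uniformly bounded function supported on $[-L,L]$. So Fact~\ref{fact:ngca} applies.

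It remains to compare $\mathcal D_v$ with $\mathcal Q_v$. Taylor's theorem and $\norm{\varphi''}_1\le1$ give
\[
\int\big|\varphi(y-\delta t)-\varphi(y)(1+\delta ty)\big|\,dy\le\delta^2t^2/2 .
\]
We also have $\norm{ta-s}_1\le2\varphi(L)+\eta L^2+L^{-3}\le3/L$ and $\norm{s-u}_1\le5$. Since $\int|y-\bar y|\varphi(y)\,dy=2\varphi(L)$, it follows that
\begin{align*}
\iint\big|a(t)\varphi(y-\delta t)-a_y(t)\varphi(y)\big|\,dt\,dy
&\le\frac{\delta^2}2+\delta\big(\norm{ta-s}_1+\norm u_1+10\varphi(L)\big)\\
&\le\frac{\delta(4m^4+5)}L\ \le\ \eta .
\end{align*}
So $\mathcal Q_v$ is within total variation $\eta/2$ of a model with $\norm{w^*}=\delta$, whereas $\mathcal N(0,I_{d+1})$ is itself a model with $w^*=0$. An estimator with error less than $\delta/2$ distinguishes the two cases, and Fact~\ref{fact:ngca} completes the proof.
\end{proof}

\section{The Convex Programs}\label{ap:cvx}

Let $\pE\in\mathcal P_q$. Expanding $\norm v^q$ shows that $0\le\pE[v^{2\beta}]\le1$ for every monomial $v^\beta$ of degree $q/2$. By Cauchy--Schwarz, $|\pE[v^\alpha]|\le1$ for every monomial of degree $q$. Thus $\mathcal P_q$ is compact and convex.

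\begin{proof}[Proof of Lemma~\ref{lem:cvx}]
\emph{Part 1.} The polynomial $\Psi_{\pE}(z)=\pE\ip zv^q$ is nonnegative. Its second derivative in a direction $y$ is $q(q-1)\pE[\ip zv^{q-2}\ip yv^2]\ge0$, so it is convex. The $q$th root of a nonnegative, even, convex, $q$-homogeneous function is a seminorm. Hence $N_q$ is a maximum of seminorms, and $N$ is a norm. Rotation invariance of $\mathcal P_q$ and nonnegativity of $\Psi_{\pE}$ give the other two properties.

\emph{Part 2.} Program \eqref{eq:IV} is feasible, since $Z=U$ satisfies its constraint. It minimizes a norm over an affine subspace. Its Lagrange dual is \eqref{eq:IVD} without the restriction $M\succeq0$; the values agree and both are attained. If $M=O|M|$ is the polar decomposition of a feasible matrix, then $|M|$ is feasible by rotation invariance, and $\tr|M|\ge\tr M$. So the restriction costs nothing. Two semidefinite programs of size $d^{O(k)}$ compute $N(Z)$ and a subgradient. The ellipsoid method and the equivalence of separation and optimization \cite{GLS} then solve both programs.

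\emph{Part 3.} At optimality, $\E_n\ip{Z_i}{MU_i}=\tr M=N(Z)$. Together with the constraint of \eqref{eq:IVD}, this says that $(MU_i/n)_i$ is a subgradient of $N$ at $Z$. Since $Z\ne0$, all three terms of $N(Z)$ are positive. By Danskin's theorem, a subgradient of $N_q$ at $Z$ is a positive multiple of an average of the vectors $(\nabla\Psi_{\pE}(Z_i))_i$ over maximizers $\pE$. These vectors are linear in $\pE$ and $\mathcal P_q$ is convex, so a single $\pE$ suffices. The sum rule now gives $\alpha_0,\alpha_1,\alpha_2>0$, $\pE\in\mathcal P_4$ and $\pE'\in\mathcal P_{2k}$ such that
\[
MU_i=\alpha_0Z_i+\alpha_1\nabla\Psi_{\pE}(Z_i)+\alpha_2\nabla\Psi_{\pE'}(Z_i)\qquad\text{for all }i .
\]
Take $\Psi(z)=\frac{\alpha_0}2\norm z^2+\alpha_1\Psi_{\pE}(z)+\alpha_2\Psi_{\pE'}(z)$.
\end{proof}

\end{document}
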